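\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,paralist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xavg}{\mathbf{x}_{\mathrm{avg}}}
\newcommand{\Lbar}{\overline{L}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Ec}{\mathrm{E}_{c}}

\title{Average Consensus with Random Links:\\
A Convergence Proof by Copying}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the links of a sensor network fail at random, some constant link
weight makes average consensus converge, in the mean square sense~(mss)
and almost surely~(a.s.), exactly when the mean graph has positive
algebraic connectivity. This is a theorem of Kar and Moura. The usual
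proofs choose a measure of disagreement and show that it contracts. This
paper gives a proof with no such measure and no contraction estimate. We
let each sensor copy a random neighbor instead of averaging, and observe
that:
\begin{inparaenum}[(1)]
\item the consensus state is the mean of the copied state; and
\item the copying sensors agree exactly after finitely many iterations.
\end{inparaenum}
Bounded convergence then gives both modes of convergence. The proof covers
all moments of the error, correlated link failures, and every positive
weight below the reciprocal of the maximum degree.
\end{abstract}

\section{Introduction}
\label{sec:intro}
We consider the convergence of average consensus in a network whose links
go online and offline at random. Kar and Moura~\cite{KM} base their design
of such networks on the following criterion, Theorems~21 and~23 in the
arXiv version of their paper: there is a weight~$\alpha$ for which the
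algorithm converges in mss and a.s.\ iff $\lambda_2(\Lbar)>0$, where
$\Lbar$ is the mean Laplacian; moreover, $\alpha=1/(2d_{\max})$ is then
such a weight. They bound the error by a product of random spectral radii,
show that each factor has mean less than one, and pass to a.s.~convergence
through a subsequence and monotonicity. Related and more general criteria
appear in~\cite{HM,TJ,FZ,TN}.

The shortest proofs we know follow one of two routes.
\begin{enumerate}
\item \emph{Second moment.} This is the method of~\cite{BGPS} for gossip;
see~\cite{JXM} for link failures. In its tightest form, it bounds the
Laplacian eigenvalues by $2d_{\max}$, deduces that $W-W^2$ is positive
semidefinite for each weight matrix~$W$, and applies the Courant--Fischer
theorem to~$\Lbar$. The mean squared error then contracts by the factor
$1-\alpha\lambda_2(\Lbar)$, and summing over time gives a.s.~convergence.
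\item \emph{Coefficient of ergodicity.} This is the method of~\cite{TJ}; a
very short version is~\cite[Propositions~1 and~2]{CHJ}. It shows that the
spread $\max_n x_n-\min_n x_n$ never increases, that some product of
weight matrices has a positive column, that this product contracts the
spread by a fixed factor, and that it occurs infinitely often.
\end{enumerate}
Both routes establish a contraction inequality and iterate it. Our proof
removes that step. It uses one linear identity and a single occurrence of
one event of positive probability. It needs no Lyapunov function, no
eigenvalue or matrix norm bound, and no theory of Markov chains or of
products of stochastic matrices. This is the sense in which it is simpler;
the two routes above also take few lines. The price is an auxiliary random
choice at each sensor, and a poorer bound on the rate, which is not part of
the criterion.

The ingredients are classical. Random copying is the voter model
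of~\cite{CS,HL}. For a fixed network, Mossel and
Tamuz~\cite[Section~2.2]{MT} record both that this model reaches unanimity
and that its mean obeys the averaging recursion. They use the connection in
the opposite direction: the convergence of averaging is taken from Markov
chain theory and yields the law of the final vote. See also~\cite{AL} on
the relation between the two models. Reference~\cite{CHJ} associates
copying maps with stochastic matrices to study the zero patterns of their
products, but proves convergence by the second route above. Read backward
in time, our argument is a coupling from the past~\cite{PW}, a technique
that~\cite{WL} relates to the ergodicity of general backward products. What
we contribute is the observation that, with the random links held fixed in
the identity and left random in the unanimity argument, the two elementary
facts about the voter model prove the whole criterion.

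The rest of the paper is arranged as follows. Section~\ref{sec:model} fixes
the network model and the algorithm. Section~\ref{sec:prelim} treats the
mean Laplacian and the copying process. Section~\ref{sec:conv} proves the
criterion, and Section~\ref{sec:rate} records the rate that the proof
yields. Section~\ref{sec:concl} summarizes.

\section{Distributed Average Consensus}
\label{sec:model}
Subsection~\ref{subsec:topology} describes the random links, and
Subsection~\ref{subsec:algorithm} the iteration that runs over them.

\subsection{Random Topology}
\label{subsec:topology}
The sensors form the set $V=\{1,\dots,N\}$, $N\geq2$. At time
$i=0,1,\dots$, the links that are online form a simple undirected graph
$(V,E(i))$. The edge sets $E(i)$ are independent and identically
distributed~(iid), and $P_{nl}$ is the probability that $(n,l)\in E(i)$.
Unlike~\cite{KM}, we allow any dependence among the links within one
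iteration.

The \emph{supergraph} $G=(V,\mathcal{E})$ consists of the links with
$P_{nl}>0$. We do not assume that it is connected. In~$G$, sensor~$n$ has
neighborhood~$\Omega_n$ and degree $d_n=|\Omega_n|$, and
$d_{\max}=\max_n d_n$. We write $A(i)$ for the adjacency matrix of
$(V,E(i))$ and $\one$ for the vector of ones. The Laplacian at time~$i$ and
its mean are
\begin{equation}
L(i)=\mathrm{diag}\left(A(i)\one\right)-A(i),
\qquad \Lbar=\E\left[L(i)\right].
\end{equation}
The second smallest eigenvalue $\lambda_2(\Lbar)$ is the algebraic
connectivity of the mean graph.

\subsection{Average Consensus}
\label{subsec:algorithm}
Given a weight $\alpha\in\mathbb{R}$ and an initial state
$\x(0)\in\mathbb{R}^N$, the algorithm is $\x(i+1)=W(i)\x(i)$ with
$W(i)=I-\alpha L(i)$. At sensor~$n$, this reads
\begin{equation}
\label{eq:consensus}
x_n(i+1)=x_n(i)+\sum_{l\in\Omega_n}\alpha\,A_{nl}(i)
\left(x_l(i)-x_n(i)\right).
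\end{equation}
The target is $\xavg=\overline{r}\one$, where
$\overline{r}=\frac1N\one^T\x(0)$. Since $\one^TL(i)=\mathbf{0}^T$, the
average is conserved:
\begin{equation}
\label{eq:conserved}
\forall i\geq0:\quad \frac1N\one^T\x(i)=\overline{r}.
\end{equation}

\begin{definition}[Modes of convergence]
The algorithm converges a.s.\ if, for every $\x(0)$, we have
$\x(i)\to\xavg$ with probability one. It converges in $p$th mean,
$1\leq p<\infty$, if, for every $\x(0)$, we have
$\E\|\x(i)-\xavg\|^p\to0$, where $\|\cdot\|$ is the Euclidean norm.
\end{definition}
Reference~\cite{KM} defines mss convergence with $p=1$, while the customary
definition has $p=2$. We treat all~$p$ together.

\section{Preliminary Results}
\label{sec:prelim}
Subsection~\ref{subsec:laplacian} restates the condition on~$\Lbar$ in
terms of~$G$. Subsection~\ref{subsec:copying} introduces the copying
process and proves its two properties.

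\subsection{Mean Laplacian}
\label{subsec:laplacian}
The following standard Lemma is our only use of eigenvalues.

\begin{lemma}
\label{lem:connected}
If $G$ is connected, then $\lambda_2(\Lbar)>0$. Otherwise,
$\lambda_2(\Lbar)=0$.
\end{lemma}
\begin{IEEEproof}
Counting each link once,
$\mathbf{z}^T\Lbar\mathbf{z}=\sum_{(n,l)\in\mathcal{E}}P_{nl}(z_n-z_l)^2$.
So $\Lbar$ is positive semidefinite, and its null space consists of the
vectors that are constant on each component of~$G$. The multiplicity of the
eigenvalue~$0$ is therefore the number of components.
\end{IEEEproof}

\subsection{Copying Process}
\label{subsec:copying}
Throughout this Subsection, $\alpha>0$ and $\alpha d_{\max}<1$, so that we
can read the weight as a probability.

\begin{definition}[Copying process]
At each time~$i$, each sensor~$n$ \emph{calls} at most one neighbor: it
chooses each $l\in\Omega_n$ with probability~$\alpha$, and stays
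\emph{silent} with probability $1-\alpha d_n>0$. These choices are
independent across sensors and times, and independent of the links. A
sensor that calls over an online link copies the value of the sensor it
calls. Every other sensor keeps its value. Thus, if $c_{nl}(i)$ is the
indicator that $n$ calls~$l$ at time~$i$, the values evolve from
$\y(0)=\x(0)$ by
\begin{equation}
\label{eq:copying}
y_n(i+1)=y_n(i)+\sum_{l\in\Omega_n}c_{nl}(i)\,A_{nl}(i)
\left(y_l(i)-y_n(i)\right).
\end{equation}
\end{definition}

We denote by $\Ec$ the expectation over the calls alone, with the whole
link sequence held fixed.

\begin{lemma}
\label{lem:mean}
For every link sequence and every~$i$, $\x(i)=\Ec\left[\y(i)\right]$.
\end{lemma}
\begin{IEEEproof}
With the links fixed, $\y(i)$ depends only on the calls before time~$i$, so
it is independent of $c_{nl}(i)$, whose mean is~$\alpha$. Applying $\Ec$
to eqn.~(\ref{eq:copying}) shows that $\Ec[\y(i)]$ satisfies
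eqn.~(\ref{eq:consensus}), with the same initial state.
\end{IEEEproof}

\begin{lemma}
\label{lem:unanimity}
If $G$ is connected, there is a random variable~$\theta$ such that, with
probability one over links and calls, $\y(i)=\theta\one$ for all
large~$i$.
\end{lemma}
\begin{IEEEproof}
Number the sensors in order of their distance in~$G$ from one of them. Each
$n\geq2$ then has a neighbor $\pi(n)<n$. Call an iteration an
\emph{$n$-step} if the link $(n,\pi(n))$ is online, $n$ calls $\pi(n)$, and
all other sensors are silent. This has probability
\begin{equation}
\label{eq:step}
q_n=P_{n,\pi(n)}\,\alpha\prod_{m\neq n}(1-\alpha d_m)>0.
\end{equation}
Cut time into consecutive blocks of $N-1$ iterations. Call a block a
\emph{sweep} if it consists of a $2$-step, a $3$-step, \dots, an $N$-step,
in this order. Each block is a sweep with probability
$\delta=q_2\cdots q_N>0$, independently of the others, so a.s.\ a sweep
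occurs. It hands the current value of sensor~$1$ to sensors $2,\dots,N$ in
turn. From then on all values are equal, and copying changes nothing.
\end{IEEEproof}

\section{Convergence of Average Consensus: Mean Square and Almost Sure}
\label{sec:conv}
The next Theorem contains Theorems~21 and~23 of~\cite{KM}.

\begin{theorem}
\label{thm:main}
If $\lambda_2(\Lbar)>0$, then, for every $0<\alpha<1/d_{\max}$, and in
particular for $\alpha=1/(2d_{\max})$, the algorithm converges a.s.\ and in
$p$th mean for every~$p$. If $\lambda_2(\Lbar)=0$, then, whatever the value
of $\alpha\in\mathbb{R}$, it converges in none of these senses.
\end{theorem}
\begin{IEEEproof}
We begin with sufficiency. By Lemmas~\ref{lem:connected}
and~\ref{lem:unanimity} and Fubini's theorem, for almost every link
sequence, $\y(i)\to\theta\one$ a.s.\ over the calls. Each $y_n(i)$ is one
of the initial values, so $|y_n(i)|\leq K=\max_l|x_l(0)|$. For such a link
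sequence, Lemma~\ref{lem:mean} and bounded convergence give
\begin{equation}
\label{eq:limit}
\x(i)=\Ec\left[\y(i)\right]\longrightarrow\Ec\left[\theta\right]\one,
\end{equation}
and eqn.~(\ref{eq:conserved}) forces $\Ec[\theta]=\overline{r}$. This is
a.s.~convergence. By Lemma~\ref{lem:mean}, $|x_n(i)|\leq K$ as well, so
bounded convergence gives $\E\|\x(i)-\xavg\|^p\to0$.

For necessity, let $\lambda_2(\Lbar)=0$. By Lemma~\ref{lem:connected}, $G$
has a component $S\neq V$. Let $\x(0)$ be~$1$ on~$S$ and~$0$ elsewhere. The
sensors outside~$S$ only ever combine zeros, so they stay at~$0$, while
$\overline{r}=|S|/N$. Hence, a.s., $\|\x(i)-\xavg\|\geq1/N$ for all~$i$.
\end{IEEEproof}

\textbf{A note on the weights in Theorem~\ref{thm:main}:} The necessity
argument uses only that a sensor combines its own value linearly with those
of its neighbors. It therefore applies to unequal link weights too, as
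noted in~\cite{KM}. In the sufficiency part, the endpoint
$\alpha=1/d_{\max}$ cannot be included: with $\alpha=1$, two sensors joined
by a link that never fails exchange their values forever.

\section{MSS Convergence Rate}
\label{sec:rate}
Theorem~\ref{thm:main} required no rate, but the same construction shows
that the convergence is geometric.

\begin{corollary}
Let $\lambda_2(\Lbar)>0$ and $0<\alpha<1/d_{\max}$. With
$K=\max_l|x_l(0)|$ and $\delta=q_2\cdots q_N$, see eqn.~(\ref{eq:step}),
\begin{equation}
\E\left\|\x(i)-\xavg\right\|^2\leq
NK^2(1-\delta)^{\lfloor i/(N-1)\rfloor}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
By Lemma~\ref{lem:mean} and eqn.~(\ref{eq:conserved}),
$\x(i)-\xavg=\Ec\left[\y(i)-\frac1N\one\one^T\y(i)\right]$. The vector in
brackets is an orthogonal projection of $\y(i)$, so its squared norm is at
most $NK^2$. It vanishes if any of the first $\lfloor i/(N-1)\rfloor$
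blocks is a sweep. Jensen's inequality completes the proof.
\end{IEEEproof}

The constant~$\delta$ is exponentially small in~$N$. For topology design,
the second moment factor $1-\alpha\lambda_2(\Lbar)$ recalled in
Section~\ref{sec:intro}, valid for $0<\alpha\leq1/(2d_{\max})$, remains the
better tool.

\section{Conclusions}
\label{sec:concl}
The paper proves the Kar--Moura criterion for mss and a.s.~convergence
without a contraction estimate. Average consensus is the mean of a copying
process, and on a connected supergraph one sweep makes that process
unanimous forever. Bounded convergence carries the agreement over to the
consensus state, and conservation of the average identifies the limit.

\begin{thebibliography}{99}

\bibitem{KM}
S.~Kar and J.~M.~F. Moura, ``Sensor networks with random links: Topology
design for distributed consensus,'' arXiv:0704.0954, 2007.

\bibitem{HM}
Y.~Hatano and M.~Mesbahi, ``Agreement over random networks,'' \emph{IEEE
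Trans. Automat. Control}, vol.~50, no.~11, pp.~1867--1872, 2005.

\bibitem{TJ}
A.~Tahbaz-Salehi and A.~Jadbabaie, ``A necessary and sufficient condition
for consensus over random networks,'' \emph{IEEE Trans. Automat. Control},
vol.~53, no.~3, pp.~791--795, 2008.

\bibitem{FZ}
F.~Fagnani and S.~Zampieri, ``Randomized consensus algorithms over large
scale networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~26, no.~4,
pp.~634--649, 2008.

\bibitem{TN}
B.~Touri and A.~Nedi\'c, ``On ergodicity, infinite flow and consensus in
random models,'' arXiv:1001.1890, 2010.

\bibitem{BGPS}
S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah, ``Randomized gossip
algorithms,'' \emph{IEEE Trans. Inform. Theory}, vol.~52, no.~6,
pp.~2508--2530, 2006.

\bibitem{JXM}
D.~Jakoveti\'c, J.~Xavier, and J.~M.~F. Moura, ``Weight optimization for
consensus algorithms with correlated switching topology,''
arXiv:0906.3736, 2009.

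\bibitem{CHJ}
P.-Y. Chevalier, J.~M. Hendrickx, and R.~M. Jungers, ``Reachability of
consensus and synchronizing automata,'' arXiv:1505.00144, 2015.

\bibitem{CS}
P.~Clifford and A.~Sudbury, ``A model for spatial conflict,''
\emph{Biometrika}, vol.~60, pp.~581--588, 1973.

\bibitem{HL}
R.~A. Holley and T.~M. Liggett, ``Ergodic theorems for weakly interacting
infinite systems and the voter model,'' \emph{Ann. Probab.}, vol.~3,
pp.~643--663, 1975.

\bibitem{MT}
E.~Mossel and O.~Tamuz, ``Opinion exchange dynamics,'' arXiv:1401.4770,
2014.

\bibitem{AL}
D.~Aldous and D.~Lanoue, ``A lecture on the averaging process,''
\emph{Probab. Surveys}, vol.~9, pp.~90--102, 2012.

\bibitem{PW}
J.~G. Propp and D.~B. Wilson, ``Exact sampling with coupled Markov chains
and applications to statistical mechanics,'' \emph{Random Structures
Algorithms}, vol.~9, pp.~223--252, 1996.

\bibitem{WL}
N.~Whiteley and A.~Lee, ``Perfect sampling for nonhomogeneous Markov chains
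and hidden Markov models,'' arXiv:1410.4462, 2014.

\end{thebibliography}
\end{document}
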